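\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill\rule{6pt}{6pt}\par\medskip}
\newenvironment{remarks}{\par\medskip\noindent\textbf{Remarks.}}{\par\medskip}

\begin{document}

\title{Near-Optimal Row Selection for the Randomized Kaczmarz Method\\ via the Fast Johnson-Lindenstrauss Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz method solves a consistent system of $m$ linear equations in $n$ unknowns by projecting onto one equation at a time. Eldar and Needell proposed choosing that equation with a Johnson-Lindenstrauss sketch. They bounded the resulting improvement up to an additive error, which eventually exceeds the improvement itself. In this article we store the intermediate stages of a fast Johnson-Lindenstrauss transform of the equations and walk through them backwards. Outside an event of small probability, this draws an equation with probability exactly proportional to its squared residual, in $\bigO(n\log m)$ expected operations. The improvement has no additive error and holds for every right-hand side. The progress per iteration can be $m/n$ times that of the earlier method with exact inner products. A second selection stage yields a bound which contains that of Eldar and Needell. We prove that this bound is optimal up to logarithmic factors, for every shape of the residual, among rules that choose a row by reading two-sided linear sketches of the matrix.
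\end{abstract}

\section{Introduction}

The Kaczmarz method~\cite{K37} solves a consistent system $Ax=b$ while touching a single equation in each step. This has made it a standard tool for the very tall systems of tomography and signal processing. Let $A$ be a real $m\times n$ matrix of full column rank, $m\ge n\ge2$, whose rows $a_1,\dots,a_m$ have been scaled to unit norm. We write $v[i]$ for the $i$th coordinate of a vector $v$, and $r_k=b-Ax_k$ for the residual of the $k$th iterate. An iteration picks a row $J$ and sets
$$
x_{k+1}=x_k+r_k[J]\,a_J .
$$
Since this is an orthogonal projection onto a hyperplane containing the solution $x$,
\begin{equation}\label{eq:pyth}
\|x_{k+1}-x\|_2^2=\|x_k-x\|_2^2-r_k[J]^2 .
\end{equation}
We therefore measure a selection rule by its \emph{gain} $g_k=\E_k\, r_k[J]^2$, where $\E_k$ denotes expectation given $x_0,\dots,x_k$. Let $\gamma_1^*\ge\dots\ge\gamma_m^*$ be the numbers $r_k[i]^2$ in decreasing order, and let $\bar\gamma$ be their mean.

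\subsection{Randomized Kaczmarz and sketched selection}

The randomized Kaczmarz (RK) method of Strohmer and Vershynin~\cite{SV09} takes $J$ uniformly at random. It has gain $\bar\gamma$, costs $\bigO(n)$ per iteration, and satisfies
$$
\E\|x_k-x\|_2^2\le\Big(1-\frac1R\Big)^k\|x_0-x\|_2^2,\qquad R=\frac{m}{\sigma_{\min}^2(A)} .
$$
Taking instead the best of $n$ distinct random rows raises the gain to
$$
P=\sum_{j=1}^m p_j\gamma_j^*,\qquad p_j=\binom{m-j}{n-1}\Big/\binom mn ,
$$
but raises the cost to $\bigO(n^2)$. The RKJL method of Eldar and Needell~\cite{EN11} compares the $n$ rows through Johnson-Lindenstrauss sketches of dimension $\bigO(\delta^{-2}\log n)$. An iteration then costs $\bigO(\delta^{-2}n\log n)$, and sketching all rows beforehand costs $\bigO(\delta^{-2}mn\log n)$. Their main theorem states that if $b=0$ and $\|x_0\|_2\le1$, then
\begin{equation}\label{eq:EN}
g_k\ge\max\{P-2\delta,\ \bar\gamma\}.
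\end{equation}
Because $P\le\gamma_1^*\le\|x_k-x\|_2^2$, this certifies nothing beyond RK once the squared error is below $2\delta$. The drawback of the additive term is also noted in~\cite{N16}.

Later rules avoid this term by spending more on each iteration. The sampling Kaczmarz-Motzkin method~\cite{DHN17,HM21} evaluates $N$ residuals exactly, at cost $\bigO(Nn)$. The maximal residual rule~\cite{N16} and the greedy randomized rule~\cite{BW18} inspect the whole residual. Closest to our work, Gower, Molitor, Moorman and Needell~\cite{GMMN21} and Steinerberger~\cite{S21} analyze the rule which picks row $i$ with probability $r_k[i]^2/\|r_k\|_2^2$. For dense matrices, their implementations take $\bigO(mn)$ operations per iteration, or $\bigO(m)$ once the $m\times m$ matrix $AA^T$ has been stored. This leaves open how much sketching can gain when an iteration must cost about $n$ operations.

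\subsection{Modified approach}

We sketch the equations rather than the unknowns. A fast Johnson-Lindenstrauss transform~\cite{AC09} makes the residual nearly flat, so that one of its transformed coordinates is easy to sample in proportion to its square. The transform consists of about $\log_2m$ layers of $2\times2$ orthogonal maps. By undoing one layer at a time we can carry the sample back to the original equations without any approximation. This backward walk is the gate-by-gate sampler of Bravyi, Gosset and Liu~\cite{BGL22}, which was devised for simulating quantum circuits.

We keep the best of $q$ rows drawn in this way. Already for $q=1$ the gain is $\sum_j(\gamma_j^*)^2/\sum_j\gamma_j^*$, up to a relative error that can be made polynomially small. The online and preprocessing times have the same order as in RKJL, with $\log m$ in place of $\log n$.

We also let uniformly sampled rows compete, using inexpensive estimates of their residuals. To describe the combined gain, define for $\tau>0$
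\begin{equation}\label{eq:G}
G(\tau)=\max\Big\{\sum_j v_j\gamma_j^*:\ 0\le v_j\le\frac{\gamma_j^*}{\tau},\ \sum_jv_j\le1\Big\}
=\int_0^\infty\min\Big\{1,\ \frac1\tau\sum_{j:\,\gamma_j^*>\theta}\gamma_j^*\Big\}\,d\theta .
\end{equation}
The two expressions agree because $\sum_jv_j\gamma_j^*=\int_0^\infty\sum_{j:\gamma_j^*>\theta}v_j\,d\theta$, and filling $v_1,v_2,\dots$ in order maximizes the integrand for all $\theta$ at once. In the setting of~\eqref{eq:EN}, our results say that the best gain available from $qn$ sketch entries is, up to logarithmic factors,
$$
G(\tau)\qquad\text{with}\qquad \tau=\frac mq\min\Big\{\bar\gamma,\ \frac{\|x_k-x\|_2^2}{n}\Big\}.
$$
Section~\ref{sec:imp} describes the method and its cost. Section~\ref{sec:just} shows that it attains this gain, and Section~\ref{sec:opt} proves the converse.

\section{Implementation and Runtime}\label{sec:imp}

Let $M=2^L$ be the smallest power of two with $M\ge m$. For the purposes of the transform we append $M-m$ equations $0=0$, and we label the equations by strings of $L$ bits. Two labels are \emph{$\ell$-partners} if they differ only in bit $\ell$. Let $H_\ell$ be the orthogonal $M\times M$ matrix which acts on each pair of $\ell$-partners by $(\alpha,\beta)\mapsto(\alpha+\beta,\alpha-\beta)/\sqrt2$. Then $H=H_L\cdots H_1$ is the Walsh-Hadamard matrix, whose entries are $\pm M^{-1/2}$. We need the following two standard facts.

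\begin{lemma}[see~\cite{AC09,JL84}]\label{lem:JL}
Let $D$ be an $M\times M$ diagonal matrix of independent random signs, and let $\Phi$ be a $32d\times M$ matrix of independent $N(0,1/(32d))$ entries. For each fixed $r\in\R^M$, with probability at least $1-(2M+2)e^{-d}$,
\begin{equation}\label{eq:good}
\|HDr\|_\infty^2\le\frac{2d}{M}\|r\|_2^2
\qquad\text{and}\qquad
\frac12\|r\|_2^2\le\|\Phi r\|_2^2\le\frac32\|r\|_2^2 .
\end{equation}
\end{lemma}

The first inequality is Hoeffding's bound applied to each of the $M$ coordinates. The second is the tail bound $\Prob(|\chi^2_N/N-1|>t)\le2e^{-Nt^2/8}$ with $N=32d$ and $t=1/2$.

\subsection{Implementation}

We store $\Phi A$, $\Phi b$, and every stage of the transform:
$$
A^{(0)}=DA,\quad b^{(0)}=Db,\qquad A^{(\ell)}=H_\ell A^{(\ell-1)},\quad b^{(\ell)}=H_\ell b^{(\ell-1)}\quad(1\le\ell\le L).
$$
The vectors $r_k^{(\ell)}=b^{(\ell)}-A^{(\ell)}x_k$ are never formed, but any one of their entries can be computed in $\bigO(n)$ operations.

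Uniformly sampled rows are compared with the estimator of Clarkson, Hazan and Woodruff~\cite{CHW12}. If the coordinate $t$ is drawn with probability $x_k[t]^2/\|x_k\|_2^2$, then
$$
Y_i=\frac{a_i[t]\,\|x_k\|_2^2}{x_k[t]}
\qquad\text{satisfies}\qquad
\E Y_i=\pr{a_i}{x_k},\quad \E Y_i^2\le\|x_k\|_2^2 .
$$
(If $x_k=0$ we take $Y_i=0$.) A \emph{scan} with parameters $(N,\epsilon,\beta)$ picks $\min\{N,m\}$ distinct rows uniformly at random. For each one it estimates $\pr{a_i}{x_k}$ by the median of $\lceil8\log(N/\beta)\rceil$ independent averages of $\lceil4/\epsilon^2\rceil$ fresh copies of $Y_i$. It returns the row whose estimated residual is largest in absolute value.

By Chebyshev's inequality, one average errs by more than $\epsilon\|x_k\|_2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\beta/N$. Hence, given the past and the set $S$ of rows picked, the returned row $j$ satisfies
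\begin{equation}\label{eq:scan}
|r_k[j]|\ge\max_{i\in S}|r_k[i]|-2\epsilon\|x_k\|_2\qquad\text{with probability at least }1-\beta .
\end{equation}
The complete method is as follows.

\bigskip
\noindent\textsc{Randomized Kaczmarz via Fast Johnson-Lindenstrauss (RKFJL)}

\nopagebreak
\noindent\fbox{\parbox{0.97\textwidth}{
\textsc{Input:} $A$, $b$, $x_0$, integers $q,T\ge1$, and $\delta,\eta\in(0,1/2]$

\textsc{Output:} The iterate $x_T$
\begin{description}
\item[Initialize:] Put $d=\lceil2\log(5MqT/\eta)\rceil$. Draw $D$ and $\Phi$, and store the arrays above. For $k=0,\dots,T-1$ perform the next four stages.
\item[Select:] Compute $h=4d\,\|\Phi b-\Phi Ax_k\|_2^2/M$. If $h>0$, make $q$ independent draws, each in two steps.

(i) Propose a uniformly random label $i$ and accept it with probability $\min\{1,r_k^{(L)}[i]^2/h\}$. Repeat until a label is accepted, but abandon the draw after $6d^2$ rejections.

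(ii) For $\ell=L,\dots,1$, let $i'$ be the $\ell$-partner of $i$, and replace $i$ by $i'$ with probability
$$
\frac{r_k^{(\ell-1)}[i']^2}{r_k^{(\ell-1)}[i]^2+r_k^{(\ell-1)}[i']^2}.
$$
The draw returns the final value of $i$.
\item[Scan:] Run one scan with parameters $(n,\delta/4,\delta)$. For $\ell=0,\dots,\lceil\log_2n\rceil$, run a \emph{level $\ell$} scan with parameters $(\lceil qn2^{-\ell}\rceil,\ 2^{-\ell/2}/8,\ 1/2)$.
\item[Test:] Evaluate $r_k[i]$ exactly for all returned rows and for one further row, uniform in $\{1,\dots,m\}$. Let $J$ be the one with the largest $|r_k[i]|$.
\item[Project:] Put $x_{k+1}=x_k+r_k[J]\,a_J$.
\end{description}}}

\begin{remarks}
\textbf{1.} The extra row in the Test stage is taken from~\cite{EN11}. It ensures $g_k\ge\bar\gamma$ whatever the sketches do.

\textbf{2.} The Scan stage may be omitted. It plays no role in Theorem~\ref{thm:main}(a) or in Corollary~\ref{cor:rate}.
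\end{remarks}

\subsection{Runtime}

We count exact arithmetic operations and random draws. Since $L\le d$, the initialization takes $\bigO(mnd)$ operations for $A$ and $\bigO(md)$ for each right-hand side. The stored arrays occupy $\bigO(mnd)$ words, a logarithmic factor more than RKJL needs.

In the Select stage, computing $h$ costs $\bigO(nd)$, a proposal costs $\bigO(n)$, and step (ii) costs $\bigO(nL)$. By Lemmas~\ref{lem:draw} and~\ref{lem:couple} below, a draw makes at most $6d+6d^2e^{-d/2}=\bigO(d)$ proposals on average. Without scans, an iteration thus has expected cost $\bigO(qnd)$. This is $\bigO(qn\log m)$ when $q$, $T$ and $1/\eta$ are polynomial in $m$.

After $\bigO(n)$ work to build an alias table, a scan costs $\bigO(N\epsilon^{-2}\log(N/\beta))$. The first scan therefore costs $\bigO(\delta^{-2}n\log(n/\delta))$, comparable to an iteration of RKJL. The level scans together cost $\bigO(qnd\log n)$. We have not optimized constants, and we make no claims about timings in practice.

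Sampling in proportion to squared coordinates has been studied in other settings. Streaming samplers~\cite{JW21} recover one such sample from a linear sketch, and~\cite{MWZ22} uses sketches for importance sampling in stochastic gradient descent. Binary trees of Johnson-Lindenstrauss sketches serve a similar purpose in interior point methods~\cite{B21}. A version of the Select stage with several logarithmic factors could be built from such trees. The backward walk needs only one, because no error accumulates between layers.

\section{Analytical Justification}\label{sec:just}

We first show that a draw has exactly the intended distribution.

\begin{lemma}\label{lem:draw}
Fix $D$, $\Phi$ and $x_k$, and suppose that $r_k\ne0$ satisfies~\eqref{eq:good}. Then a draw makes at most $6d$ proposals on average and is abandoned with probability at most $e^{-d}$. Given that it is not abandoned, it returns row $i$ with probability $r_k[i]^2/\|r_k\|_2^2$.
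\end{lemma}

\begin{proof}
We have $r_k^{(L)}=HDr_k$, so~\eqref{eq:good} gives $\|r_k^{(L)}\|_\infty^2\le h\le6d\|r_k\|_2^2/M$. A proposal thus produces and accepts $i$ with probability $r_k^{(L)}[i]^2/(Mh)$. Summing over $i$, it is accepted with probability $\|r_k\|_2^2/(Mh)\ge1/(6d)$. This proves the first two claims. It also shows that the accepted label has law $\mu_L$, where
$$
\mu_\ell(i)=r_k^{(\ell)}[i]^2/\|r_k\|_2^2 .
$$

Suppose that the label has law $\mu_\ell$ when step (ii) reaches layer $\ell$, and let $i,i'$ be $\ell$-partners. Since $H_\ell$ acts orthogonally on this pair, the label lies in $\{i,i'\}$ with probability
$$
\mu_\ell(i)+\mu_\ell(i')=\mu_{\ell-1}(i)+\mu_{\ell-1}(i').
$$
From either member of the pair, the next label is $i$ with probability $\mu_{\ell-1}(i)/(\mu_{\ell-1}(i)+\mu_{\ell-1}(i'))$. The next label therefore has law $\mu_{\ell-1}$. By induction the final label has law $\mu_0$, and $r_k^{(0)}[i]^2=r_k[i]^2$.
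\end{proof}

Lemma~\ref{lem:JL} concerns a fixed vector, whereas the iterates are computed from $D$ and $\Phi$. The exactness in Lemma~\ref{lem:draw} removes this difficulty. Rejection sampling is used for the same purpose in~\cite{CJJS24}.

Call iteration $k$ \emph{clean} if $r_k$ satisfies~\eqref{eq:good} and no draw is abandoned. The \emph{ideal method} is RKFJL with the Select stage replaced by $q$ independent samples from the law $r_k[i]^2/\|r_k\|_2^2$, and by no samples if $r_k=0$.

\begin{lemma}\label{lem:couple}
RKFJL and the ideal method can be coupled so that, with probability at least $1-\eta e^{-d/2}\ge1-\eta^2/T$, all $T$ iterations are clean and the two methods have the same iterates.
\end{lemma}

\begin{proof}
Run the ideal method, and draw $D$ and $\Phi$ independently of it. We build the run of RKFJL one iteration at a time. Suppose that all earlier iterations were clean, that the iterates agree up to $x_k$, and that $r_k$ satisfies~\eqref{eq:good}. For each draw, toss an independent coin with the appropriate probability to decide whether it is abandoned. If it is not, let it return the corresponding ideal sample. Use the same scans and the same extra row in both methods. Given the past, the ideal samples are independent of $D$ and $\Phi$, so by Lemma~\ref{lem:draw} this iteration has the correct conditional law. Once one of the suppositions fails, continue RKFJL with independent randomness.

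The construction fails only if some ideal residual violates~\eqref{eq:good} or some coin abandons a draw. The ideal residuals are independent of $D$ and $\Phi$, so Lemma~\ref{lem:JL} applies to them. The probability of failure is at most
$$
T(2M+2+q)e^{-d}\le5MqTe^{-d}\le\eta e^{-d/2}\le\eta^2/T,
$$
where we used $e^{-d/2}\le\eta/(5MqT)$ twice.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $Ax=b$ be consistent and let $x_0$ be arbitrary. For an iterate $x_k\ne x$ of RKFJL, let $x_{k+1}^*$ be the result of one RK step from $x_k$, and put
$$
w_j=\Big(\frac{\sum_{i\ge j}\gamma_i^*}{m\bar\gamma}\Big)^q-\Big(\frac{\sum_{i>j}\gamma_i^*}{m\bar\gamma}\Big)^q,\qquad
\Delta=\max\{\|x_k\|_2,\|x_k-x\|_2\},\qquad
\tau=\frac mq\min\Big\{\bar\gamma,\frac{\Delta^2}{n}\Big\}.
$$
With probability at least $1-\eta$, the following hold for all such $k<T$:
\begin{align*}
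\textup{(a)}\quad&\E_k\|x_{k+1}-x\|_2^2\le\E_k\|x_{k+1}^*-x\|_2^2-(1-\eta)\sum_{j=1}^m\Big(w_j-\frac1m\Big)\gamma_j^*,\\
\textup{(b)}\quad&\E_k\|x_{k+1}-x\|_2^2\le\E_k\|x_{k+1}^*-x\|_2^2-\sum_{j=1}^m\Big(p_j-\frac1m\Big)\gamma_j^*+2\delta\Delta\sqrt P,\\
\textup{(c)}\quad&\E_k\|x_{k+1}-x\|_2^2\le\|x_k-x\|_2^2-\frac1{14}\,G(\tau).
\end{align*}
The sum in \textup{(a)} is at least $\sum_j(\gamma_j^*-\bar\gamma)^2/\sum_j\gamma_j^*$.
\end{theorem}

\begin{proof}
By~\eqref{eq:pyth} it suffices to bound $g_k$ from below, recalling that RK has gain $\bar\gamma$.

(a) The best of $q$ ideal samples has rank $j$ with probability $w_j$, so its expected squared residual is $W=\sum_jw_j\gamma_j^*$. It is at least as good as the first sample, whence
\begin{equation}\label{eq:var}
W\ge\frac{\sum_j(\gamma_j^*)^2}{\sum_j\gamma_j^*}=\bar\gamma+\frac{\sum_j(\gamma_j^*-\bar\gamma)^2}{\sum_j\gamma_j^*}.
\end{equation}
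This proves the last assertion of the theorem.

Let $\eta_k$ be the probability, given $x_0,\dots,x_k$, that iteration $k$ is not clean. Lemma~\ref{lem:couple} gives $\E\eta_k\le\eta^2/T$. By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $\eta_k\le\eta$ for all $k<T$. We work on this event. Given that the iteration is clean, its draws are independent ideal samples by Lemma~\ref{lem:draw}. Given that it is not, the extra row is still uniform. Therefore
$$
g_k\ge(1-\eta_k)W+\eta_k\bar\gamma\ge\bar\gamma+(1-\eta)(W-\bar\gamma).
$$

(b) Let $\rho$ be the largest $|r_k[i]|$ among the $n$ rows of the first scan. Then $\E_k\rho^2=P$ and $\rho\le\Delta$. By~\eqref{eq:scan}, given these rows, the expectation of $r_k[J]^2$ is at least
$$
(1-\delta)\big(\rho-\delta\Delta/2\big)_+^2\ \ge\ \rho^2-\delta\Delta\rho-\delta\rho^2\ \ge\ \rho^2-2\delta\Delta\rho .
$$
Since $\E_k\rho\le\sqrt P$, we obtain $g_k\ge P-2\delta\Delta\sqrt P$.

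(c) Put $c=1-1/e$, so that $1-e^{-t}\ge c\min\{1,t\}$ for $t\ge0$, and let
$$
F(\theta)=\frac1{m\bar\gamma}\sum_{j:\,\gamma_j^*>\theta}\gamma_j^* .
$$
An ideal sample has squared residual above $\theta$ with probability $F(\theta)$. Thus
\begin{equation}\label{eq:W}
W=\int_0^\infty\big(1-(1-F(\theta))^q\big)\,d\theta\ge c\int_0^\infty\min\{1,qF(\theta)\}\,d\theta=c\,G(m\bar\gamma/q).
\end{equation}
If $\bar\gamma\le\Delta^2/n$, then $\tau=m\bar\gamma/q$, and $g_k\ge(1-\eta)W\ge cG(\tau)/2$ proves the claim.

Suppose now that $\bar\gamma>\Delta^2/n$, so that $\tau=m\Delta^2/(qn)$. Fix $\theta\ge\Delta^2/n$. The rows with squared residual above $\theta$ are partitioned by the sets
$$
C_\ell=\big\{i:\ r_k[i]^2>\theta,\ \ 2^{-\ell-1}\Delta^2<r_k[i]^2\le2^{-\ell}\Delta^2\big\},\qquad 0\le\ell\le\lceil\log_2n\rceil .
$$
The level $\ell$ scan misses $C_\ell$ with probability at most $e^{-\lambda_\ell}$, where
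$$
\lambda_\ell=\frac{qn2^{-\ell}|C_\ell|}{m}\ge\frac1\tau\sum_{i\in C_\ell}r_k[i]^2 .
$$
The scans are independent. Hence, with probability at least $1-e^{-\sum_\ell\lambda_\ell}$, some level $\ell$ scan picks a row $i\in C_\ell$. Condition on the rows picked by all scans and consider the first such level. By~\eqref{eq:scan}, with probability at least $1/2$ it returns a row whose absolute residual is at least $|r_k[i]|-2^{-\ell/2}\Delta/4\ge|r_k[i]|/2$. It follows that
$$
\Prob\big(r_k[J]^2>\theta/4\ \big|\ x_0,\dots,x_k\big)\ge\frac c2\min\Big\{1,\ \frac1\tau\sum_{j:\,\gamma_j^*>\theta}\gamma_j^*\Big\}.
$$
The left side integrates to at most $4g_k$. The range $\theta<\Delta^2/n$ contributes at most $\Delta^2/n<\bar\gamma\le g_k$ to the integral in~\eqref{eq:G}. Therefore $G(\tau)\le(1+8/c)g_k\le14g_k$.
\end{proof}

\begin{remarks}
\textbf{1.} If $b=0$ and $\|x_0\|_2\le1$, then $\Delta\sqrt P\le\|x_k-x\|_2^2\le1$. Parts (a) and (b) then contain~\eqref{eq:EN}, with an error term that shrinks along with the squared error. Part (a) has no additive term at all. It gives a strict improvement over RK, however close $x_k$ is to $x$, unless all residuals have the same magnitude.

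\textbf{2.} The right side of~\eqref{eq:EN} can be as small as $P/n$, for instance when a single small residual is nonzero. In contrast, for $q\le n$ we always have
\begin{equation}\label{eq:sqrt}
W\ge\frac13\sqrt{\frac qn}\;P .
\end{equation}
To see this, take $\theta=2W\sqrt{n/q}$. Since $F$ is nonincreasing,~\eqref{eq:W} gives $W\ge c\,\theta\min\{1,qF(\theta)\}$, which forces $F(\theta)\le1/\sqrt{qn}$. As $p_j\le n/m$ and $\bar\gamma\le W$, we conclude that $P\le\theta+n\bar\gamma F(\theta)\le3W\sqrt{n/q}$.

\textbf{3.} The gain can also be much larger than $P$, and remain so. Let $n\ge3$, $a_1=e_1$ and $a_2=e_1\cos\alpha+e_2\sin\alpha$ with $0<\alpha<\pi/2$. Let the other rows span the orthogonal complement of $e_1,e_2$, and take $x_0-x=e_2$. At every iterate exactly one residual is nonzero, and $\gamma_1^*=\|x_k-x\|_2^2\sin^2\alpha$. Thus $W=\gamma_1^*$ while $P=(n/m)\gamma_1^*$. Every clean iteration of RKFJL multiplies the squared error by $1-\sin^2\alpha$. For RKJL the expected factor is at least $1-(n/m)\sin^2\alpha$, even with exact inner products.

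\textbf{4.} If the row norms lie in $[1/2,4]$ and the step in the Project stage is divided by $\|a_J\|_2^2$, then (c) holds with a different absolute constant. The proof above bounds $\E_k r_k[J]^2$ with $4\Delta$ in place of $\Delta$, and $G(16\tau)\ge G(\tau)/16$.
\end{remarks}

The coupling also gives a global rate. The rate itself is known for exact residual-weighted sampling~\cite{S21,GMMN21}. The corollary obtains it at an expected cost of $\bigO(nd)$ per iteration, by taking $q=1$ and omitting the scans.

\begin{corollary}\label{cor:rate}
Let $\nu=\min_{\|z\|_2=1}\|Az\|_4^4/\|Az\|_2^2$. Then $\nu\ge1/R$, and with probability at least $1-2\eta$,
$$
\|x_T-x\|_2^2\le\eta^{-1}(1-\nu)^T\|x_0-x\|_2^2 .
$$
\end{corollary}

\begin{proof}
The Cauchy-Schwarz inequality gives $\|Az\|_4^4\ge\|Az\|_2^4/m$, so $\nu\ge1/R$. By~\eqref{eq:var}, each ideal iteration multiplies the expected squared error by at most $1-\nu$. Apply Markov's inequality to the ideal method, and then Lemma~\ref{lem:couple}.
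\end{proof}

\section{Optimality Results}\label{sec:opt}

We now show that a different use of sketches cannot improve Theorem~\ref{thm:main}(c) by more than logarithmic factors. A \emph{sketch rule with budget $B$} first fixes an orthonormal basis $\phi_1,\dots,\phi_n$ of $\R^n$, possibly at random, but independently of the system and the iterate. It is then given $x_k$ and $b$. It reads at most $B$ numbers of the form
$$
s^TA\phi_l,\qquad s\in\R^m,\quad 1\le l\le n,
$$
where each pair $(s,l)$ may depend on everything seen so far. Finally it names a row $J$. Its storage and computation are unrestricted.

RKJL with uniform sampling and sketch dimension $d'\le n$ is such a rule, with budget $n(d'+2)$: take a basis whose first $d'$ vectors span the row space of its sketching matrix. Choosing the best of $N$ rows has budget $Nn$. RKFJL is a sketch rule in the standard basis, and for fixed $\delta$ its budget is $\bigO(qnd^2)$.

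The hard systems have a prescribed residual, shuffled and perturbed by a small amount of noise. The change of measure in the proof follows the lower bounds for adaptive sensing of Arias-Castro, Cand\`es and Davenport~\cite{ACD13}.

\begin{theorem}\label{thm:lower}
Let $q\ge1$, and let $1\ge\gamma_1^*\ge\dots\ge\gamma_m^*\ge0$ be any numbers with mean $\bar\gamma>0$ such that $\gamma_j^*=0$ for $j>m/2$. Define $G$ from them by~\eqref{eq:G}, and put $\sigma^2=\min\{\bar\gamma,1/n\}$ and $\tau=m\sigma^2/q$. Independently choose a uniformly random orthonormal pair $(u,y)$ in $\R^n$, a uniformly random permutation $\pi$, and standard Gaussian vectors $z_1,\dots,z_m$. Set
$$
a_i=y+\sqrt{\gamma^*_{\pi(i)}}\;u+\sigma z_i,\qquad b=0,\qquad x_k=u .
$$
Then the projection $x_{k+1}$ chosen by any sketch rule with budget $qn$ satisfies
$$
\E\|x_{k+1}-x\|_2^2\ge\|x_k-x\|_2^2-144\log(2m)\,G(\tau).
$$
\end{theorem}

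\begin{proof}
We use the fact that the largest square among $N$ standard Gaussian variables has expectation at most $4\log(2N)$. This follows from Jensen's inequality and $\E e^{g^2/4}=\sqrt2$. Since the norm and the direction of a Gaussian vector are independent, the quantity $\kappa=\max_l\pr{u}{\phi_l}^2$ satisfies $\E\kappa\le4\log(2n)/n$.

Fix $j\le m/2$. Condition on $u$, $y$, the basis, the random choices of the rule, and the positions $\pi^{-1}(j')$ of all $j'\le m/2$ other than $j$. Then $\pi^{-1}(j)$ is uniform on a set $V$ of at least $m/2$ positions. For $i\in V$, let $Q_i$ be the law of the readings when $\pi(i)=j$. Let $Q_0$ be their law when $\gamma_j^*$ is replaced by zero, which does not depend on $i$.

In each of these cases the vectors $A\phi_1,\dots,A\phi_n$ are independent and Gaussian with covariance $\sigma^2I$. Let $(s_t,l_t)$ be the $t$th query. By Gram-Schmidt, after discarding redundant queries, we may assume that the vectors $s_t$ used with the same $l$ are orthonormal. Given the earlier readings, the $t$th reading is then Gaussian with variance $\sigma^2$. Its means under $Q_i$ and $Q_0$ differ by $\sqrt{\gamma_j^*}\,s_t[i]\pr{u}{\phi_{l_t}}$. The chain rule for relative entropy gives
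$$
\sum_{i\in V}\KL(Q_0\|Q_i)=\frac{\gamma_j^*}{2\sigma^2}\,\E_{Q_0}\sum_t\pr{u}{\phi_{l_t}}^2\sum_{i\in V}s_t[i]^2\le\frac{\gamma_j^*\,qn\kappa}{2\sigma^2}.
$$
For any event $E$, the Hellinger bound~\cite[Lemma 2.4]{T09} yields
$$
\big(\sqrt{Q_i(E)}-\sqrt{Q_0(E)}\big)^2\le\int\big(\sqrt{dQ_i}-\sqrt{dQ_0}\big)^2\le\KL(Q_0\|Q_i).
$$
Hence $Q_i(J=i)\le2Q_0(J=i)+2\,\KL(Q_0\|Q_i)$. We average over $i\in V$, use $\sum_iQ_0(J=i)\le1$, and remove the conditioning to obtain
$$
\Prob(\pi(J)=j)\le\frac2m\Big(2+\frac{\gamma_j^*\,qn\,\E\kappa}{\sigma^2}\Big)\le\frac4m+8\log(2n)\frac{\gamma_j^*}{\tau}.
$$
Sum this over the $j$ with $\gamma_j^*>\theta$. Since a probability is at most one,
$$
\Prob(\gamma^*_{\pi(J)}>\theta)\le\frac4m\big|\{j:\gamma_j^*>\theta\}\big|+8\log(2n)\min\Big\{1,\ \frac1\tau\sum_{j:\,\gamma_j^*>\theta}\gamma_j^*\Big\}.
$$
Integrating over $\theta>0$ gives $\E\gamma^*_{\pi(J)}\le4\bar\gamma+8\log(2n)G(\tau)$.

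The projection reduces the squared error by $\pr{a_J}{u}^2/\|a_J\|_2^2\le1$. If $|\sigma\pr{z_J}{y}|\le1/2$, then $\|a_J\|_2\ge\pr{a_J}{y}\ge1/2$. So in all cases
$$
\frac{\pr{a_J}{u}^2}{\|a_J\|_2^2}\le4\pr{a_J}{u}^2+4\sigma^2\pr{z_J}{y}^2
\le8\gamma^*_{\pi(J)}+8\sigma^2\max_i\pr{z_i}{u}^2+4\sigma^2\max_i\pr{z_i}{y}^2 .
$$
The expectation of the right side is at most $32\bar\gamma+64\log(2n)G(\tau)+48\sigma^2\log(2m)$. Finally, $\tau\le m\bar\gamma$ implies
$$
G(\tau)\ge G(m\bar\gamma)=\frac{\sum_j(\gamma_j^*)^2}{\sum_j\gamma_j^*}\ge\bar\gamma\ge\sigma^2 ,
$$
and the claim follows.
\end{proof}

\begin{remarks}
\textbf{1.} The zeros, the row norms and the noise affect the comparison with Theorem~\ref{thm:main}(c) only through constants.

The $\lfloor m/2\rfloor$ largest terms carry at least a third of each sum $\sum_{\gamma_j^*>\theta}\gamma_j^*$. Setting the other terms to zero therefore changes $\bar\gamma$ and $G(\tau)$ by constant factors. The row norms lie in $[1/2,4]$ except with probability at most $2me^{-n/8}$, so Remark 4 of Section~\ref{sec:just} applies.

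For the noise, let $G'$ and $\tau'$ be computed from the actual residuals. Restricting the optimal $v$ in~\eqref{eq:G} to the rows with $\pr{z_i}{u}\ge0$ shows, by symmetry, that $G'(\tau)\ge G(\tau)/2$ with probability at least $1/2$. Since $\E\|r_k\|_2^2\le2m\bar\gamma$, we have $\tau'\le8\tau$ with probability at least $3/4$. Hence $\E G'(\tau')\ge G(\tau)/64$.

\textbf{2.} The square root in~\eqref{eq:sqrt} is sharp up to logarithms. For $q\le n$ take $m=2n$, $\gamma_1^*=1/\sqrt{qn}$ and $\gamma_2^*=\dots=\gamma_n^*=1/n$. Then $\tau\ge1/q$ and $G(\tau)\le1/n+q(\gamma_1^*)^2=2/n$. The best of $n$ random rows has expected squared residual at least $\gamma_1^*/2$. A sketch rule with budget $qn$ thus obtains only an $\bigO(\sqrt{q/n}\,\log n)$ fraction of this. In particular, the term $P-2\delta$ in~\eqref{eq:EN} cannot be replaced by a constant multiple of $P$, for rows of comparable norms, unless the budget is $\Omega(n^2/\log^2n)$.

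\textbf{3.} Theorem~\ref{thm:lower} concerns a single selection made from linear sketches. It does not cover nonlinear preprocessing, such as forming $AA^T$, or rules that carry information about the residual from one iteration to the next.
\end{remarks}

\end{document}
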